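\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Momentum via Upper Models:\\ A Short Lyapunov Analysis for Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent with momentum (SGD+M) finds stationary points of
smooth non-convex functions at the same rate as SGD. Defazio (2020) proved this
by a Lyapunov analysis of the primal averaging form of the method. We give a
simpler proof by tracking the quadratic upper model of the objective. It expands
one square and applies Taylor's bound at the two ends of one step. The resulting
guarantee concerns the SGD+M iterates themselves, halves the noise term, and
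allows a range of effective step sizes that does not shrink with the momentum.
A second model gives Defazio's inequality in its original form, including the
gradient at the auxiliary point, in one short calculation.
\end{abstract}

\section{Introduction}

The heavy ball method of \citet{polyak} is a routine tool for training neural
networks \citep{sutskever}. Its stochastic version, SGD+M, was analyzed for
non-convex problems by \citet{defazio}, who wrote the iterates $x_k$ as running
averages of a second sequence $z_k$. His main result is a one-step Lyapunov
inequality for arbitrary schedules. For a constant step size $\alpha$ and
momentum $\beta$, with $\alpha$ small enough, it telescopes to
\begin{equation}
\frac1T\sum_{k=0}^{T-1}\E\left[\tfrac12\norm{\nabla f(x_k)}^2+\tfrac12\norm{\nabla f(z_k)}^2\right]
\le\frac{\Delta}{\eta T}+\frac{La\Delta}{T}+\eta LG^2 .
\label{eq:joint-rate}
\end{equation}
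Here $\eta=\alpha/(1-\beta)$, $a=\beta/(1-\beta)$, $\Delta=f(x_0)-f_*$, $L$ is
the smoothness constant, and $G^2$ bounds the second moments of the stochastic
gradients.

In this work we follow the value at $z_{k+1}$ of a single upper model of $f$
centered at $x_k$. With the usual quadratic model, the expected effect of a
gradient step can be computed exactly. This gives a stronger convergence theorem
for the iterates of SGD+M, by a proof that never compares gradients at different
points (Theorem~\ref{thm:main}). With the model $f+\frac L2\norm{\cdot-x_k}^2$ we
obtain Defazio's one-step inequality and \eqref{eq:joint-rate} with their exact
constants (Theorem~\ref{thm:joint}). The first proof is a different argument from
his. The second condenses his argument and rests on the same elementary estimates.

There is a large literature on this method. Without noise, the mechanical energy
gives convergence for $\alpha<2(1-\beta)/L$ \citep{zavriev,ochs}. With noise, the
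common approach applies the descent lemma along $z_k$, a sequence used in the
convex case by \citet{ghadimi15}. One must then bound the error
$\nabla f(z_k)-\nabla f(x_k)$, which \citet{yan} and \citet{yu} do by unrolling
the momentum buffer. \citet{liu} place all past steps in their Lyapunov function.
For gradient variance at most $\sigma^2$ they obtain
\[
\frac1T\sum_{k=0}^{T-1}\E\norm{\nabla f(x_k)}^2
\le\frac{2\Delta}{\eta T}+\left(1+\frac{\beta+5\beta^2}{8(1+\beta)}\right)\eta L\sigma^2 ,
\]
provided $\eta$ is at most a constant multiple of $(1-\beta)/L$. \citet{mai}, like
\citet{defazio}, control $\norm{z_k-x_k}$ by a separate energy inequality.

Several short proofs avoid $z_k$, each at some cost. \citet{defossez} assume
uniformly bounded gradients. \citet{karimireddy} track the error of the buffer as
a gradient estimate, and tie the momentum to the step size. \citet{kondo} use only
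the mechanical energy, and their bound has a noise floor at fixed batch size.
\citet{chae} use a similar function for schedule-free SGD, in a parameter range
that excludes primal averaging.

The Lyapunov functions closest to ours are those of \citet{gadat} and
\citet{gess}. They combine the objective, the squared momentum, and the inner
product of gradient and momentum. Ours has terms of these three types. Our
contribution is to take the weights from the quadratic upper model, which makes the
lower bound automatic and the quadratic errors cancel. The exchange of
$\ip{\nabla f(x_k)}{x_k-x_{k-1}}$ for a telescoping difference of function values
is taken from earlier work \citep{ghadimi15,mai,defazio}.

\section{Momentum in averaging form}

Write $g_k=\nabla f(x_k,\xi_k)$ for the stochastic gradient. Starting from
$m_0=0$, SGD+M is
\[
m_{k+1}=\beta_km_k+g_k,\qquad x_{k+1}=x_k-\alpha_km_{k+1}.
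\]
Stochastic primal averaging (SPA) \citep{tao,sebbouh} starts from $z_0=x_0$ and sets
\[
z_{k+1}=z_k-\eta_kg_k,\qquad x_{k+1}=(1-c_{k+1})x_k+c_{k+1}z_{k+1}.
\]

\begin{thm}[\citealp{defazio}]\label{thm:equiv}
Suppose that $\eta_k\ne0$ and, for all $k\ge0$,
\[
\alpha_k=\eta_kc_{k+1},\qquad \eta_{k+1}\beta_{k+1}=\eta_k-\alpha_k=\eta_k(1-c_{k+1}).
\]
Then the two methods generate the same sequence $x_k$.
\end{thm}

The proof is in Appendix~\ref{app:equiv}. From now on we use the SPA form, with
deterministic $x_0$, $\eta_k>0$ and $c_k\in(0,1]$. Put
\[
a_k=\frac1{c_k}-1\ge0,\qquad d_k=x_k-x_{k-1},\qquad \delta_k=f(x_k)-f(x_{k-1}).
\]
The averaging step says that
\begin{equation}
z_k-x_k=a_kd_k,\qquad z_k-x_{k-1}=(1+a_k)d_k. \label{eq:line}
\end{equation}
We set $x_{-1}=x_0$, $\eta_{-1}=\eta_0$ and $c_{-1}=c_0=c_1$. Then \eqref{eq:line}
also holds at $k=0$, so the first step needs no separate treatment.

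\section{Lyapunov analysis}

We assume that $f\ge f_*$ on $\mathbb R^n$ and that $\nabla f$ is $L$-Lipschitz.
This gives Taylor's bound \citep[Lemma 1.2.3]{nesterov}:
\begin{equation}
\left|f(y)-f(x)-\ip{\nabla f(x)}{y-x}\right|\le\tfrac L2\norm{y-x}^2. \label{eq:taylor}
\end{equation}
Let $\E_k$ denote expectation given $\xi_0,\dots,\xi_{k-1}$. We assume
$\E_kg_k=\nabla f(x_k)$ and $\E\norm{g_k}^2<\infty$. The iterates are then square
integrable, and all expectations below are finite. The quadratic upper model of
$f$ at $x$ is
\[
U(y;x)=f(x)+\ip{\nabla f(x)}{y-x}+\tfrac L2\norm{y-x}^2\ \ge\ f(y)\ \ge\ f_* .
\]
For SGD, the standard proof \citep{ghadimilan} consists of
$f(x_{k+1})\le U(x_{k+1};x_k)$, which in expectation reads
\begin{equation}
\eta_k\norm{\nabla f(x_k)}^2\le f(x_k)-\E_kf(x_{k+1})+\tfrac L2\eta_k^2\,\E_k\norm{g_k}^2. \label{eq:sgd}
\end{equation}

\subsection{Momentum case}

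With momentum, we evaluate the same model at $z_{k+1}$:
\[
M_{k+1}=U(z_{k+1};x_k),\qquad M_0=U(z_0;x_{-1})=f(x_0).
\]

\begin{thm}\label{thm:main}
For every $k\ge0$ with $\eta_kL\le2$,
\begin{equation}
\eta_k\norm{\nabla f(x_k)}^2\le M_k-\E_kM_{k+1}-L\eta_ka_k\delta_k+\tfrac L2\eta_k^2\,\E_k\norm{g_k}^2.
\label{eq:step}
\end{equation}
If $\eta_k=\eta$ and $c_k=c$ are constant and $\E\norm{g_k}^2\le G^2$, then for
every $\eta>0$, $c\in(0,1]$ and $T\ge1$,
\begin{equation}
\frac1T\sum_{k=0}^{T-1}\E\norm{\nabla f(x_k)}^2
\le\frac{\Delta}{\eta T}+\frac{La\Delta}{T}+\frac12\eta LG^2,\qquad a=\frac1c-1.
\label{eq:rate}
\end{equation}
\end{thm}

The step is proved in Appendix~\ref{app:main} and summed in
Appendix~\ref{app:tele}. The idea is that averaging moves the center of the model
toward $z_k$, and this can only lower the value of the model there. The gradient
step then acts on an explicit quadratic. Compared with the analysis of
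\citet{defazio}:
\begin{enumerate}
\item No gradient at $z_k$ occurs. There is no error
$\nabla f(z_k)-\nabla f(x_k)$, and so no second recursion is needed to control it.
\item The $\norm{d_k}^2$ terms cancel, leaving no coefficient whose sign must be studied.
\item The noise term is that of SGD in \eqref{eq:sgd}. Taking
$\eta^2=2\Delta/(TLG^2)$ in \eqref{eq:rate} gives $G\sqrt{2L\Delta/T}+La\Delta/T$,
against $2G\sqrt{L\Delta/T}+La\Delta/T$ at the best step size for
\eqref{eq:joint-rate}.
\end{enumerate}

\subsection{Including the gradient at $z_k$}

Defazio's Lyapunov function, remainder, and coefficient of $\norm{d_k}^2$ are
\begin{align*}
\Lambda_{k+1}&=\frac{f(z_{k+1})-f_*}{\eta_k^2}+\frac{La_k}{\eta_k}\left[f(x_k)-f_*\right]
+\frac{L\norm{d_{k+1}}^2}{2\eta_k^2c_{k+1}^2},\\
R_k&=\left[\frac{La_k}{\eta_k}-\frac{La_{k-1}}{\eta_{k-1}}\right]\left[f(x_{k-1})-f_*\right]
+\left[\frac1{\eta_k^2}-\frac1{\eta_{k-1}^2}\right]\left[f(z_k)-f_*\right],\\
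B_k&=\frac L2\left[\frac{(a_k+\eta_kL)a_k}{\eta_k^2}+\frac{La_k^2}{\eta_k}-\frac1{\eta_{k-1}^2c_k^2}\right].
\end{align*}

\begin{thm}[\citealp{defazio}]\label{thm:joint}
For every schedule and every $k\ge0$,
\begin{equation}
\frac{\norm{\nabla f(x_k)}^2+\norm{\nabla f(z_k)}^2}{2\eta_k}
\le\Lambda_k-\E_k\Lambda_{k+1}+L\,\E_k\norm{g_k}^2+R_k+B_k\norm{d_k}^2.
\label{eq:joint-step}
\end{equation}
If $\eta$ and $c$ are constant, $\E\norm{g_k}^2\le G^2$, and
\begin{equation}
\eta L(1-c)\le c(2-c), \label{eq:range}
\end{equation}
then \eqref{eq:joint-rate} holds for every $T\ge1$.
\end{thm}

The first and last terms of $\Lambda_{k+1}$ together are a rescaled value of the
model $f+\frac L2\norm{\cdot-x_k}^2$. One descent step on that model therefore
replaces the two lemmas of the original proof and their recombination
(Appendix~\ref{app:joint}). Condition \eqref{eq:range} corrects a misprint, as we
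explain in Section~\ref{sec:z}.

\section{Insight \#1: Momentum adds no noise to the bound}

The noise term in \eqref{eq:joint-step} is twice that of SGD. \citet{defazio}
removes most of the excess by augmenting the Lyapunov function, under the extra
assumption $\ip{\nabla f(x_k)}{d_k}=0$. For the iterates $x_k$,
Theorem~\ref{thm:main} removes all of it without that assumption.

Bounded second moments are not needed either. If the variance is at most
$\sigma^2$, substitute $\E_k\norm{g_k}^2\le\norm{\nabla f(x_k)}^2+\sigma^2$ in
\eqref{eq:step} before summing. For constant parameters with $\eta L<2$ this gives
\[
\left(1-\frac{\eta L}2\right)\frac1T\sum_{k=0}^{T-1}\E\norm{\nabla f(x_k)}^2
\le\frac{\Delta}{\eta T}+\frac{La\Delta}{T}+\frac12\eta L\sigma^2 .
\]
The only difference from the SGD bound is the term $La\Delta/T$. In SGD+M
variables the condition is $\alpha<2(1-\beta)/L$, the classical range for exact
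gradients.

\section{Insight \#2: The bound tolerates abrupt changes}

Suppose that $\eta_kL\le2$ for all $k$, and that $\eta_ka_k$ is non-increasing for
$k\ge1$. Then \eqref{eq:step} telescopes (Appendix~\ref{app:tele}) to
\begin{equation}
\sum_{k=0}^{T-1}\eta_k\,\E\norm{\nabla f(x_k)}^2
\le(1+L\eta_1a_1)\Delta+\frac L2\sum_{k=0}^{T-1}\eta_k^2\,\E\norm{g_k}^2.
\label{eq:schedule}
\end{equation}
So $\eta_k$ may be cut, or $c_k$ raised, by any amount in a single step. The
condition of gradual change in \citet{defazio} comes from the $\eta_{k-1}$ in
$B_k$, which enters through the scaling of $\Lambda_k$. This is a statement about
the bound, and does not conflict with the transient loss spikes in his experiments.

\section{Insight \#3: The gradient at $z_k$ restricts the step size}\label{sec:z}

In \citet{defazio} the condition for \eqref{eq:joint-rate} is printed as
$\eta\le(2-c)/(Lc(1-c))$. It is introduced as the condition for $B_k\le0$, which is
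in fact \eqref{eq:range}. The correct expression appears in his appendix on the
augmented Lyapunov function.

The bound can fail on the printed range. Take $f(x)=x^2/2$, exact gradients,
$x_0=1$, $c=0.1$ and $\eta=10$. Then $z_1=-9$, $x_1=0$ and
$x_{k+1}=0.9(x_k-x_{k-1})$. The quantity $x_k^2-0.9x_kx_{k-1}+0.9x_{k-1}^2$ starts
at $1$, is multiplied by $0.9$ at each step, and is at least $\frac34x_k^2$. Hence
we may take $G^2=4/3$. At $T=2$ the left side of \eqref{eq:joint-rate} is $83/4$,
while the right side is less than $16$. The failure is due to $\nabla f(z_k)$
alone, since \eqref{eq:rate} holds for every $\eta$.

\section*{Conclusion}

The usual proof for SGD extends to momentum once the quadratic upper model is
evaluated at the unaveraged point and carried from one step to the next. For the
iterates of the method, the cost of momentum in the bound is a single term of
order $1/T$.

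\appendix

\section{Equivalence of the two forms}\label{app:equiv}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Run SPA and define $m_{k+1}=(x_k-z_{k+1})/\eta_k$. The averaging step becomes
$x_{k+1}=x_k-\alpha_km_{k+1}$. Also $m_1=g_0$, and for $k\ge1$,
\[
\eta_k(m_{k+1}-g_k)=x_k-z_k=(1-c_k)(x_{k-1}-z_k)=\eta_k\beta_km_k .
\]
These are the SGD+M recursions.
\end{proof}

\section{The Lyapunov steps}

Fix $k\ge0$. We drop the index from $\eta_k,a_k,d_k,\delta_k,g_k$ and write
$p=\nabla f(x_k)$. Taylor's bound \eqref{eq:taylor} at the two ends of the step gives
\begin{equation}
\left|\ip{\nabla f(x_{k-1})}{d}-\delta\right|\le\tfrac L2\norm d^2,\qquad
\left|\ip pd-\delta\right|\le\tfrac L2\norm d^2. \label{eq:ends}
\end{equation}

\subsection{The quadratic model}\label{app:main}

\begin{proof}[Proof of \eqref{eq:step}]
By \eqref{eq:line}, $z_k-x_{k-1}=(1+a)d$ and $z_{k+1}-x_k=ad-\eta g$. Substituting
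in the definition of $U$,
\begin{align*}
M_k&=f(x_{k-1})+(1+a)\ip{\nabla f(x_{k-1})}{d}+\tfrac L2(1+a)^2\norm d^2,\\
\E_kM_{k+1}&=f(x_k)+a(1-\eta L)\ip pd+\tfrac L2a^2\norm d^2-\eta\norm p^2+\tfrac L2\eta^2\E_k\norm g^2.
\end{align*}
Replace both inner products by $\delta$, using \eqref{eq:ends} and $|1-\eta L|\le1$:
\begin{align*}
M_k&\ge f(x_k)+a\delta+\tfrac L2a(1+a)\norm d^2,\\
\E_kM_{k+1}&\le f(x_k)+a\delta+\tfrac L2a(1+a)\norm d^2-L\eta a\delta-\eta\norm p^2+\tfrac L2\eta^2\E_k\norm g^2.
\end{align*}
Subtracting gives \eqref{eq:step}.
\end{proof}

\subsection{The regularized objective}\label{app:joint}

\begin{proof}[Proof of \eqref{eq:joint-step}]
Let $q=\nabla f(z_k)$ and $\phi(y)=f(y)+\frac L2\norm{y-x_k}^2$. The gradient of
$\phi$ is $2L$-Lipschitz and equals $q+Lad$ at $z_k$. Taylor's bound for $\phi$ gives
\begin{align*}
\E_k\phi(z_{k+1})-L\eta^2\E_k\norm g^2
&\le\phi(z_k)-\eta\ip qp-L\eta a\ip pd\\
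&\le f(z_k)-\tfrac\eta2\left(\norm p^2+\norm q^2\right)-L\eta a\delta
+\tfrac L2\left(a^2+\eta La^2+\eta La\right)\norm d^2 ,
\end{align*}
where the second line uses \eqref{eq:ends} and
$\norm p^2+\norm q^2-2\ip qp=\norm{q-p}^2\le L^2a^2\norm d^2$. This is
\eqref{eq:joint-step} multiplied by $\eta^2$, since by definition
\begin{align*}
\eta^2\Lambda_{k+1}&=\phi(z_{k+1})-f_*+L\eta a\left[f(x_k)-f_*\right],\\
\eta^2\big(\Lambda_k+R_k+B_k\norm d^2\big)&=f(z_k)-f_*+L\eta a\left[f(x_{k-1})-f_*\right]
+\tfrac L2\left(a^2+\eta La^2+\eta La\right)\norm d^2 .\qedhere
\end{align*}
\end{proof}

\section{Telescoping}\label{app:tele}

\begin{proof}[Proof of \eqref{eq:schedule} and \eqref{eq:rate}]
Sum \eqref{eq:step} over $0\le k<T$ and take expectations. The model terms
contribute $M_0-\E M_T\le\Delta$. We have $\delta_0=0$, and for $k\ge1$,
\[
-\eta_ka_k\delta_k\le\eta_ka_k\left[f(x_{k-1})-f_*\right]-\eta_{k+1}a_{k+1}\left[f(x_k)-f_*\right].
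\]
The $\delta_k$ terms therefore contribute at most $L\eta_1a_1\Delta$, which proves
\eqref{eq:schedule}. For constant parameters with $\eta L\le2$, dividing by
$\eta T$ gives \eqref{eq:rate}. For $\eta L>2$, \eqref{eq:rate} follows from
Jensen's inequality, as $\E\norm{\nabla f(x_k)}^2\le G^2\le\frac12\eta LG^2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:joint-rate}]
For constant parameters, $R_k=0$ and
\[
B_k=\frac{L}{2\eta^2c^2}\left[\eta L(1-c)-c(2-c)\right]\le0
\]
by \eqref{eq:range}. Sum \eqref{eq:joint-step} over $0\le k<T$ in expectation, use
$\Lambda_0=(\eta^{-2}+La/\eta)\Delta$ and $\Lambda_T\ge0$, and multiply by $\eta/T$.
\end{proof}

\end{document}
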